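# Sharp Gaussian comparison for suprema of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have $n$ independent rows, each with Laplace transform bounded by the standard Gaussian one. No assumption is made on the dependence inside a row. We show that for every bounded set $T$, in any dimension, $\mathbb E\sup_{t\in T}\|Xt\|$ is at most $1+o(1)$ times the same quantity for a Gaussian matrix with one additional row, multiplied by a universal constant $\kappa_*$. The term $o(1)$ depends on $n$ only. The additional row is necessary, and its optimal multiplier is exactly the best constant in the sub-Gaussian convex comparison theorem. The row can be dropped for those $t$ at which every coordinate of $Xt$ is small compared with $\|Xt\|$. In particular, Gordon's bound $\sqrt n+w(T)$ holds up to a factor $1+o(1)$ for every subset of the unit ball with Gaussian width $w(T)\le\sqrt n/(\kappa_*^2-1)$. A version for truncated squares and finite $T$ needs the exponential moment condition only on a ball whose radius depends neither on $n$ nor on the dimension.

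*AMS 2000 Subject Classification:* Primary 60E15. Secondary 60B20, 60F10, 60G15.

## 1 Introduction

This paper studies the supremum, over an arbitrary set $T\subset\mathbb R^p$, of the quadratic forms
$$\|Xt\|^2=\sum_{i=1}^n(\xi_i^\top t)^2 ,$$
where $X$ has independent rows $\xi_1,\dots,\xi_n$. The only assumption on a row is
$$\log\mathbb E\exp(\gamma^\top\xi)\le\|\gamma\|^2/2,\qquad\gamma\in\mathbb R^p,\ \|\gamma\|\le\mathtt g.\tag{1.1}$$
Spokoiny (2013) proved that, for large enough $\mathtt g$, a single form $\|B\xi\|^2$ has under (1.1) essentially the Gaussian upper deviations, including the leading constant; see also Hsu et al. (2012) for $\mathtt g=\infty$. We ask whether the Gaussian law remains the worst case, with constant one, after the supremum over $T$ is taken.

For $\mathtt g=\infty$ and large $n$, the answer is yes, except for one row. Non-Gaussian rows can exceed the Gaussian value only if the maximizing $t$ aligns with a bounded number of them. One amplified Gaussian row accounts for this effect, whatever the set $T$ and the dimension.

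As an illustration, consider the model $Y_i=s_it+\xi_i$ with unknown scalars $s_i$. The unknown unit vector $t$ belongs to a given set $T$, for instance the sparse or the nonnegative vectors. Under the hypothesis $s_1=\dots=s_n=0$, the Gaussian log-likelihood ratio equals $\sup_{t\in T}\|Xt\|^2/2$. Theorem 3.1 gives a critical value that is computed from Gaussian vectors alone and is valid, for large $n$, for every noise law in the class.

Several types of results were known.

- For Gaussian $X$ and $T$ in the unit ball, Gordon (1985) gives the bound $\sqrt n+w(T)$. For isotropic sub-Gaussian rows, chaining gives $\sqrt n+Cw(T)$ with an unspecified constant; see Mendelson et al. (2007) and Liaw et al. (2017).
- Sharp constants are available when $T$ is a sphere or an ellipsoid. For isotropic rows they come from the barrier method (Chafaï and Tikhomirov, 2018; Preprint A). For independent entries, Guionnet and Husson (2020) and Husson and McKenna (2023) obtain the large deviation rate. Tropp (2026) compares extreme eigenvalues of independent sums with Gaussian ones. These arguments are spectral.
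- Exact Gaussian limits for related optimization problems require independent entries (Oymak and Tropp, 2018; Han and Shen, 2023) or asymptotically normal projections (Montanari and Saeed, 2022). For independent entries, Preprint B shows that localized optimizers can destroy universality.

Our results assume neither structure inside the rows nor any property of $T$. They are necessarily one-sided, since $\xi=0$ fulfills (1.1). The proof contains a compactness step and gives no rate for the term $o(1)$.

We replace the rows one at a time, as in Chatterjee (2006), inside a smoothed maximum. The smoothing is the nested log-Laplace transform of spin glass theory (Guerra, 2003). Its use as a small regularizing perturbation is due to Mourrat (2021); compare Panchenko (2013). We also use that Gaussian observations reduce conditional covariances, as in El Alaoui and Montanari (2022), and an entropy argument in the spirit of Liu (2025). The key point is that the smoothing splits $t$ into increments whose conditionally independent copies are nearly orthogonal. This turns (1.1) into a *conditional* sub-Gaussian bound at every level. Spokoiny's Gaussian linearization can then be applied level by level without loss.

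Section 2 collects the Gaussian benchmarks. Section 3 states the main bound and its optimality. Section 4 treats a sup-norm constraint, and Section 5 a finite $\mathtt g$. The proofs are in the Appendix, where $C$ denotes absolute constants.

## 2 Gaussian case

Let $G_0,G_1,\dots,G_n$ be independent standard normal vectors in $\mathbb R^p$, and let $G$ have the rows $G_1,\dots,G_n$. For a nonempty bounded set $T$ put
$$r(T)=\sup_{t\in T}\|t\|,\qquad w(T)=\mathbb E\sup_{t\in T}G_0^\top t,\qquad
\Gamma_\kappa(T)=\mathbb E\sup_{t\in T}\bigl\{\|Gt\|^2+\kappa^2(G_0^\top t)^2\bigr\}^{1/2}.$$
For $\kappa\ge1$ and $a,b\ge0$ define
$$\mathfrak z_\kappa(a,b)=\begin{cases}a+b,&(\kappa^2-1)b\le a,\\ \kappa\sqrt{b^2+a^2/(\kappa^2-1)},&\text{otherwise.}\end{cases}$$
The first bound below is Gordon's, and the second follows by the same method.

**Theorem 2.1.** *With $r=r(T)$ and $w=w(T)$, it holds $\Gamma_0(T)\le r\sqrt n+w$. For $\kappa\ge1$,*
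$$\Gamma_\kappa(T)\le\mathfrak z_\kappa(r\sqrt n,w)+4\kappa r .$$

We use the following theorem of van Handel (2025), which builds on Talagrand's comparison theorem and on Liu (2025). There is a universal $\kappa$ such that every $\xi$ satisfying (1.1) with $\mathtt g=\infty$, in any dimension, obeys
$$\mathbb Ef(\xi)\le\mathbb Ef(\kappa G_0)\qquad\text{for all convex }f.\tag{2.1}$$
Let $\kappa_*$ be the smallest such constant. It is known that $\sqrt{\pi/2}<\kappa_*\le2\sqrt2$; see Zhang (2026) and Preprint C. A particular law may satisfy (2.1) with a smaller $\kappa$.

## 3 A bound for the supremum of quadratic forms

Applying (2.1) to each row gives $\mathbb E\sup_T\|Xt\|\le\kappa\,\Gamma_0(T)$. The main result moves the factor $\kappa$ from all $n$ rows to a single one.

**Theorem 3.1.** *For every $\epsilon>0$ there are $n_0$ and $c>0$, depending on $\epsilon$ only, with the following property. Let $n\ge n_0$. Let $\xi_1,\dots,\xi_n$ be independent and fulfill (1.1) with $\mathtt g=\infty$ and (2.1) with some $\kappa\in[1,\kappa_*]$. Then for every $p$ and every bounded $T\subset\mathbb R^p$,*
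$$\mathbb E\sup_{t\in T}\|Xt\|\le(1+\epsilon)\Gamma_\kappa(T),\qquad
\mathbb P\Bigl(\sup_{t\in T}\|Xt\|>(1+\epsilon)\Gamma_\kappa(T)\Bigr)\le e^{-cn}.$$

The choice $\kappa=\kappa_*$ is always allowed. If (1.1) holds with $\|V\gamma\|^2/2$ on the right for a positive definite $V$, the theorem applies to the rows $V^{-1}\xi_i$ and the set $VT$. Combining it with Theorem 2.1 gives an explicit bound.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, with a possibly larger $n_0$, both assertions hold with $\mathfrak z_\kappa(r(T)\sqrt n,w(T))$ in place of $\Gamma_\kappa(T)$. In particular, if $T$ lies in the unit ball and $(\kappa^2-1)\,w(T)\le\sqrt n$, then*
$$\mathbb E\sup_{t\in T}\|Xt\|\le(1+\epsilon)\bigl(\sqrt n+w(T)\bigr).$$

With $\kappa_*\le2\sqrt2$, this covers all subsets of the unit ball with $w(T)\le\sqrt n/7$.

Some restriction on the width is needed. For Rademacher entries and $T=\{\pm1\}^p$, the choice $t=\xi_1$ gives $\|Xt\|\ge p$, while $\Gamma_0(T)\le\sqrt{np}+p\sqrt{2/\pi}$. This is the retrieval effect of the Hopfield model (Amit et al., 1985). The next result shows that the multiplier in Theorem 3.1 is optimal.

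**Theorem 3.3.** *Let $1\le\kappa'<\kappa_*$. There is $c>0$ such that for every $n$ one can find $p$, a finite set $T$, and i.i.d. rows fulfilling (1.1) with $\mathtt g=\infty$, for which*
$$\mathbb E\sup_{t\in T}\|Xt\|\ge(1+c)\,\Gamma_{\kappa'}(T).$$

The Euclidean norm is essential. For the $\ell_1$-norm of $Xt$, Rademacher entries and $T=\{e_1\}$ already give $\sqrt{\pi/2}$ times the Gaussian value.

## 4 A bound with norm-constraints

The additional row disappears when no single observation carries a noticeable share of $\|Xt\|$.

**Theorem 4.1.** *For every $\epsilon>0$ there are $n_0$ and $\delta,c>0$, depending on $\epsilon$ only, with the following property. Let $n\ge n_0$, and let $\xi_1,\dots,\xi_n$ be independent and fulfill (1.1) with $\mathtt g=\infty$. Then for every $p$ and every bounded $T$, the variable*
$$Z_\delta=\sup\bigl\{u^\top Xt:\ t\in T,\ \|u\|\le1,\ \|u\|_\infty\le\delta\bigr\}$$
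*satisfies $\mathbb EZ_\delta\le(1+\epsilon)\Gamma_0(T)$ and $\mathbb P\bigl(Z_\delta>(1+\epsilon)\Gamma_0(T)\bigr)\le e^{-cn}$.*

Thus, with probability at least $1-e^{-cn}$, every $t\in T$ with $\|Xt\|_\infty\le\delta\|Xt\|$ obeys
$$\|Xt\|\le(1+\epsilon)\,\mathbb E\sup_{t'\in T}\|Gt'\|.$$

## 5 A bound under the local condition

Theorem 3.1 fails for any finite $\mathtt g$. Indeed, suitably scaled independent Laplace coordinates fulfill (1.1), and their maximum grows like $\log p$. After truncation, however, a radius $\mathtt g$ that does not grow with $n$ or $p$ is enough, and the comparison extends to exponential moments. Write
$$\|y\|_M^2=\sum_i\,(y_i^2\wedge M^2).$$

**Theorem 5.1.** *For all $\epsilon,\theta,M>0$ there are $\mathtt g_0$ and $C_0$, depending on these three numbers only, with the following property. Let $\xi_1,\dots,\xi_n$ be independent and fulfill (1.1) with $\mathtt g\ge\mathtt g_0$. Then for all $n$ and $p$, every finite subset $T$ of the unit ball, and every $b:T\to\mathbb R$,*
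$$\frac1\theta\log\mathbb E\,e^{\theta\max_{T}\{\|Xt\|_M^2+b(t)\}}
\le\frac1\theta\log\mathbb E\,e^{\theta\max_T\{(1+\epsilon)\|Gt\|^2+b(t)\}}+\epsilon\,(n+\log|T|)+C_0 .$$

## A Proof of Theorem 2.1

Let $\tilde G$ have the rows $G_0,\dots,G_n$, and let $h\in\mathbb R^{n+1}$ be an independent standard normal vector. For $t,t'\in T$ and any $v,v'$,
$$\|v\otimes t-v'\otimes t'\|^2=\bigl\|\,\|v\|t-\|v'\|t'\bigr\|^2+2\,t^\top t'\bigl(\|v\|\|v'\|-v^\top v'\bigr),$$
and the last term is at most $r^2\|v-v'\|^2$. By the Sudakov–Fernique inequality, the expected supremum of $v^\top\tilde Gt$ over any index set is at most that of $r\,h^\top v+\|v\|\,G_0^\top t$.

Unit vectors with $v_0=0$ give the first bound. For the second, take $v=(\kappa y_0,y_1,\dots,y_n)$ with $\|y\|=1$. Put $S=\sup_TG_0^\top t$ and $h'=(h_1,\dots,h_n)$. Then
$$\Gamma_\kappa(T)\le\kappa r\,\mathbb E|h_0|+\mathbb E\max_{0\le\alpha\le1}\Bigl\{\alpha r\|h'\|+S\sqrt{\kappa^2-(\kappa^2-1)\alpha^2}\Bigr\}.$$
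Replacing $\|h'\|$ by $\sqrt n$ and $S$ by $w$ costs at most $\sqrt2\,r+\kappa r$. The maximum then equals $\mathfrak z_\kappa(r\sqrt n,w)$. ∎

## B A smoothed maximum

Let $\mathcal F_0\subset\dots\subset\mathcal F_{N+1}$ be a filtration, let $\mathcal F_{-1}$ be trivial, and let $m_0,\dots,m_{N+1}>0$. For an $\mathcal F_{N+1}$-measurable $Y$ define
$$Y_{N+1}=Y,\qquad Y_{j-1}=m_j^{-1}\log\mathbb E\bigl[e^{m_jY_j}\mid\mathcal F_{j-1}\bigr],\qquad\mathcal N_m[Y]=Y_{-1}.$$
The *Gibbs measure* $Q$ has density $\prod_je^{m_j(Y_j-Y_{j-1})}$. We write $\lambda_j=1/m_j$. The following facts are obtained by iterating their one-level versions.

**(a)** $\mathcal N_m[Y]$ increases in $Y$ and in each $m_j$. For $a>0$, $\mathcal N_{am}[Y]=a^{-1}\mathcal N_m[aY]$. Adjacent levels with equal $m_j$ can be merged.

**(b)** $\mathcal N_m[Y+Y']=\mathcal N_m[Y]+\mathcal N^Q_m[Y']$, where the last functional is computed under $Q$.

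**(c)** $\mathcal N_m[Y]=\max_{Q'}\mathbb E_{Q'}\bigl[Y-\sum_j\lambda_j\mathcal K_j(Q')\bigr]$, and the maximum is attained at $Q$. Here $\mathcal K_j(Q')$ is the relative entropy of the conditional law of level $j$ given $\mathcal F_{j-1}$ under $Q'$, with respect to the original one.

**(d)** If $Y_j$ depends smoothly on a parameter, then $\dot Y_{j-1}=\mathbb E_{j-1}\dot Y_j$ and $\ddot Y_{j-1}=\mathbb E_{j-1}\ddot Y_j+m_j\operatorname{Var}_{j-1}\dot Y_j$. The index $j-1$ denotes conditioning on $\mathcal F_{j-1}$ under $Q$.

We use the following model. Let $T$ be a finite subset of the unit ball, and let $\theta=m_0\le m_j\le m_{N+1}=\beta$.

- Level $0$ carries a random function $H$ on $T$ with $\mathbb Ee^{\theta\max H}<\infty$.
- Levels $1,\dots,N$ carry independent vectors $z_j\sim\mathcal N(0,sI_p)$.
- Level $N+1$ carries a uniformly distributed $t\in T$.

Put
$$\Psi(H)=\mathcal N_m\bigl[H(t)+(z_1+\dots+z_N)^\top t\bigr].$$
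We write $\Psi(H;\lambda)$ when the parameters vary. Keeping only the maximizer of $H$, or raising $m_1,\dots,m_N$ to $\beta$, shows that
$$-\frac{\log|T|}\beta\le\Psi(H)-\frac1\theta\log\mathbb Ee^{\theta\max H}\le\frac{\beta Ns}2 .\tag{B.1}$$

For $j\le N$ we have $Y_j=\Phi_j(z_1+\dots+z_j)$, where $\Phi_j$ is smooth and convex and depends on $H$. By (d), its gradient is the martingale $a_j=\mathbb E_jt$. Its Hessian $B_j$ satisfies
$$B_{j-1}=\mathbb E_{j-1}B_j+m_j\operatorname{Cov}_{j-1}(a_j),\qquad B_{N+1}=0,\quad a_{N+1}=t.\tag{B.2}$$
Let $\mathcal K_j=\mathcal K_j(Q)$ and $D_j=\mathbb E_{j-1}\|a_j-a_{j-1}\|^2$. Then $D_j\le1$ and $\sum_j\mathbb E_QD_j\le1$.

**Lemma B.1.** *For $1\le j\le N$,*
$$sm_j^2\|a_{j-1}\|^2\le2\mathcal K_j\le sm_j^2\,\mathbb E_{j-1}\|a_j\|^2,\tag{B.3}$$
$$\theta\,\|\operatorname{Cov}_{j-1}(t)\|_{\rm op}\le\beta D_j+s^{-1/2},\tag{B.4}$$
$$\partial_{\lambda_j}\Psi=-\mathbb E_Q\mathcal K_j,\qquad\partial^2_{\lambda_j}\Psi\ge\theta\operatorname{Var}_Q\mathcal K_j.\tag{B.5}$$

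*Proof.* Given $\mathcal F_{j-1}$, the log-density of $z_j$ with respect to $\mathcal N(0,sI_p)$ has gradient $m_ja_j$. Gaussian integration by parts and (B.2) give
$$\mathbb E_{j-1}z_j=sm_ja_{j-1},\qquad\operatorname{Cov}_{j-1}(z_j,a_j)=sB_{j-1},\qquad\operatorname{Cov}_{j-1}(z_j)=sI_p+s^2m_jB_{j-1}.$$
The lower bound in (B.3) is $\mathcal K_j\ge\|\mathbb E_{j-1}z_j\|^2/(2s)$. The upper bound is the Gaussian log-Sobolev inequality.

Let $b=\|B_{j-1}\|_{\rm op}$. The Cauchy–Schwarz inequality along a top eigenvector gives $(sb)^2\le(s+s^2m_jb)D_j$. Hence $b\le\beta D_j+s^{-1/2}$. By (B.2), $B_{j-1}\succeq\theta\operatorname{Cov}_{j-1}(t)$, and (B.4) follows.

Finally, $Y_{j-1}$ is convex in $\lambda_j$ with derivative $-\mathcal K_j$. Applying (d) to the levels $j-1,\dots,0$ gives (B.5). ∎

## C Proof of Theorem 5.1

The main step compares one row with a Gaussian one.

**Lemma C.1.** *Fix $L$, positive numbers $m_0,\dots,m_L$, and $M,\epsilon>0$. There is $\eta>0$ with the following property. Let $a_0,\dots,a_L$ be a martingale in the unit ball of $\mathbb R^p$ for a filtration $(\mathcal G_l)$. Suppose that, for some constants $q_l$,*
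$$\mathbb E\bigl|\|a_l\|^2-q_l\bigr|\le\eta\quad(0\le l\le L),\qquad\mathbb E\|\operatorname{Cov}(a_l\mid\mathcal G_{l-1})\|_{\rm op}\le\eta\quad(1\le l\le L).\tag{C.1}$$
*Let $\xi$ fulfill (1.1) with $\mathtt g\ge1/\eta$. Let $\xi$ and $G_0$ be independent of $\mathcal G_L$, and adjoin them to every $\mathcal G_l$. Then*
$$\mathcal N_m\bigl[(\xi^\top a_L)^2\wedge M^2\bigr]\le\mathcal N_m\bigl[(G_0^\top a_L)^2\bigr]+\epsilon .$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\eta\to0$. We pass to subsequences freely and may assume that every $q_l$ converges. Put $\sigma_0^2=\lim q_0$ and $\sigma_l^2=\lim(q_l-q_{l-1})$.

Let $d_l=a_l-a_{l-1}$, and let $d_l^{(1)},d_l^{(2)},\dots$ be conditionally independent copies of $d_l$ given $\mathcal G_{l-1}$. By (C.1), both $\mathbb E(a_{l-1}^\top d_l)^2$ and $\mathbb E(d_l^{(1)\top}d_l^{(2)})^2$ are at most $\eta$. Therefore, in probability,
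$$\|d_l\|^2\to\sigma_l^2,\qquad d_l^{(1)\top}d_l^{(2)}\to0.\tag{C.2}$$

Let $\zeta$ be a standard normal scalar. Define
$$\psi_L(h)=h^2,\qquad\psi_{l-1}(h)=m_l^{-1}\log\mathbb Ee^{m_l\psi_l(h+\sigma_l\zeta)},\qquad V=\psi_{-1}(0).$$
Each $\psi_l$ is either identically infinite or of the form $c_lh^2+b_l$ with $c_l>0$ and $b_l\ge0$. We show that the left side of the claimed inequality has upper limit at most $V$, and that the Gaussian term has lower limit at least $V$. Since the left side is at most $M^2$, this is a contradiction also when $V=\infty$.

*Upper bound.* We may assume $V<\infty$. Let $h_l=\xi^\top a_l$. For $l\ge1$, let $\nu_l$ be the conditional law of $\xi^\top d_l$ given $\mathcal G_{l-1}$ and $\xi$. Condition (1.1) gives $\mathbb E\xi\xi^\top\preceq I_p$, so the pairs $(h_{l-1},\nu_l)$ are tight. Let $(h,\nu)$ be a limit in law.

Fix $\gamma\in\mathbb R$ and an integer $k$. Once $\mathtt g\ge2k|\gamma|$, conditions (1.1) and (C.2) give
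$$\mathbb E\Bigl(\int e^{\gamma x}\nu_l(dx)\Bigr)^k\le\mathbb E\exp\Bigl(\frac{\gamma^2}2\bigl\|d_l^{(1)}+\dots+d_l^{(k)}\bigr\|^2\Bigr)\to e^{k\gamma^2\sigma_l^2/2}.$$
By lower semicontinuity, the limiting bound holds for $\nu$. Take $k$-th roots and let $k\to\infty$. Almost surely,
$$\int e^{\gamma x}\nu(dx)\le e^{\gamma^2\sigma_l^2/2}$$
for all rational $\gamma$, and hence for all real $\gamma$. The linearization $e^{cy^2}=\mathbb Ee^{\sqrt{2c}\,\zeta y}$ now shows that, almost surely,
$$\int e^{m_l\psi_l(h'+x)}\nu(dx)\le e^{m_l\psi_{l-1}(h')}\qquad\text{for all }h'\in\mathbb R.\tag{C.3}$$

Let $Y_l\in[0,M^2]$ be the recursion started from $h_L^2\wedge M^2$. We claim that $(Y_l-\psi_l(h_l))_+\to0$ in probability. This is clear for $l=L$. Assume it for some $l\ge1$, and put $\chi=\exp\{m_l(\psi_l\wedge M^2)\}$, a bounded continuous function. Then
$$e^{m_lY_{l-1}}\le\int\chi(h_{l-1}+x)\,\nu_l(dx)+o_{\mathbb P}(1).$$
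The map $(h,\nu)\mapsto\bigl(\int\chi(h+x)\nu(dx)-e^{m_l\psi_{l-1}(h)}\bigr)_+$ is continuous, and it vanishes at the limit by (C.3). This proves the claim for $l-1$.

Finally, every limit law of $h_0$ has Laplace transform at most $e^{\gamma^2\sigma_0^2/2}$. One more application of the linearization gives $\limsup Y_{-1}\le V$.

*Lower bound.* Now let $\xi=G_0$. By (C.2),
$$\mathbb E\int e^{i\gamma x}\nu_l(dx)\to e^{-\gamma^2\sigma_l^2/2},\qquad\mathbb E\Bigl|\int e^{i\gamma x}\nu_l(dx)\Bigr|^2\to e^{-\gamma^2\sigma_l^2}.$$
Hence $\nu_l\to\mathcal N(0,\sigma_l^2)$ in probability. Also $h_0\to\mathcal N(0,\sigma_0^2)$ in law. For any $M'$, the same induction, now with equalities, gives
$$\mathcal N_m[h_L^2\wedge M'^2]\to V_{M'},$$
where $V_{M'}$ is defined like $V$ starting from $h^2\wedge M'^2$. By monotone convergence, $V_{M'}\uparrow V$ as $M'\to\infty$. ∎

We turn to the theorem, and may assume that its right side is finite.

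*Choice of parameters.* Put $\epsilon_1=\frac12\log(1+\epsilon)$. Choose $L\ge1$ such that $\beta=\theta e^{L\epsilon_1}\ge1/\epsilon$, and put $\underline m_l=\theta e^{(l-1)\epsilon_1}$ for $0\le l\le L$. Let $\eta$ be given by Lemma C.1 for the parameters $(1+\epsilon)\underline m$, the level $M$ and the accuracy $\epsilon/2$. Set $\mathtt g_0=1/\eta$.

Split $T$ into at most $1+1/\eta$ parts, on each of which $\|t\|^2$ varies by at most $\eta$. This only affects $C_0$, so we assume that there is one part.

Use the model of Appendix B with $N=LN'$. The numbers $N'$ and $s$ are chosen below. Draw $\lambda_1,\dots,\lambda_N$ independently, with $\lambda_j$ uniform on the interval where
$$\theta e^{(j-1)\epsilon_1/N'}\le m_j\le\theta e^{j\epsilon_1/N'} .$$

*Replacing one row.* Let
$$H_k(t)=b(t)+\sum_{i\le k}\bigl((\xi_i^\top t)^2\wedge M^2\bigr)+(1+\epsilon)\sum_{i>k}(G_i^\top t)^2 .$$
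Fix $k$, and let $Q$ be the Gibbs measure of this function with the $k$-th row deleted. Under $Q$, the vectors $\xi_k$ and $G_k$ keep their laws and are independent of everything else. By (b),
$$\Psi(H_k)-\Psi(H_{k-1})=\mathcal N_m^Q\bigl[(\xi_k^\top t)^2\wedge M^2\bigr]-\mathcal N^Q_m\bigl[(1+\epsilon)(G_k^\top t)^2\bigr]\le M^2.\tag{C.4}$$

For $1\le l\le L$, choose $j_l\in((l-1)N',lN']$ with $\mathbb E_QD_{j_l}\le1/N'$. Put $\mathcal G_{l-1}=\mathcal F_{j_l-1}$ and $\mathcal G_L=\mathcal F_{N+1}$. By (B.3) and (B.4), for $j=j_l$,
$$\mathbb E_Q\Bigl|\|a_{j-1}\|^2-\frac{2\mathbb E_Q\mathcal K_j}{sm_j^2}\Bigr|\le\frac1{N'}+\frac{2\sqrt{\operatorname{Var}_Q\mathcal K_j}}{s\theta^2},\qquad
\mathbb E_Q\|\operatorname{Cov}_{j-1}(t)\|_{\rm op}\le\frac{\beta/N'+s^{-1/2}}\theta .$$
Since $0\le\mathcal K_j\le s\beta^2/2$, integration of (B.5) gives
$$\int\operatorname{Var}_Q\mathcal K_j\,d\lambda_j\le\frac{s\beta^2}{2\theta}.$$
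Choose first $N'$ and then $s$ large, depending only on $\epsilon,\theta,M$. By Markov's inequality, the martingale $\mathbb E_Q[t\mid\mathcal G_l]$ satisfies (C.1) for all $\lambda$ outside a set of probability at most $\epsilon/(2M^2)$.

Every level $j$ that is merged into the coarse level $l$ has $\underline m_l\le m_j\le(1+\epsilon)\underline m_l$. For good $\lambda$, property (a) and Lemma C.1 therefore give
$$\begin{aligned}
\mathcal N^Q_m\bigl[(\xi_k^\top t)^2\wedge M^2\bigr]&\le\mathcal N^Q_{(1+\epsilon)\underline m}\bigl[(G_k^\top t)^2\bigr]+\epsilon/2\\
&=(1+\epsilon)^{-1}\mathcal N^Q_{\underline m}\bigl[(1+\epsilon)(G_k^\top t)^2\bigr]+\epsilon/2\\
&\le\mathcal N^Q_m\bigl[(1+\epsilon)(G_k^\top t)^2\bigr]+\epsilon/2 .
\end{aligned}$$
So the average of (C.4) over $\lambda$ is at most $\epsilon$. Sum over $k$ and apply (B.1) to $H_n$ and $H_0$. ∎

We record a consequence. It is important that the exponent $c_1$ does not depend on $M$.

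**Lemma C.2.** *For $\epsilon\in(0,1)$ and $K\ge1$ there is $c_1=c_1(\epsilon,K)>0$ such that the following holds for every $M$ and all $n\ge n_1(\epsilon,K,M)$. Let $X$ have at most $n$ independent rows fulfilling (1.1) with $\mathtt g=\infty$, and let $G$ be a Gaussian matrix of the same size. Let $T$ lie in the unit ball, $\log|T|\le Kn$, $\alpha\in[0,1]$, and $b:T\to\mathbb R$. Then*
$$\mathbb P\Bigl(\max_T\{\alpha\|Xt\|_M+b(t)\}>\mathbb E\max_T\{\alpha\|Gt\|+b(t)\}+\epsilon\sqrt n\Bigr)\le e^{-c_1n}.$$

*Proof.* Let $Z=\max_T\|Gt\|$. Its mean $\bar Z$ satisfies $\bar Z^2\le CKn$. Linearization and Gaussian concentration give, for $\theta'<1/2$,
$$\mathbb Ee^{\theta'Z^2}\le(1-2\theta')^{-1/2}\exp\{\theta'\bar Z^2/(1-2\theta')\}.$$
Apply Theorem 5.1 with $b=0$ and with both $\theta$ and the accuracy equal to $\theta\le1/8$. This yields
$$\log\mathbb Ee^{\theta\max_T\|Xt\|_M^2}\le\theta\bar Z^2+C\theta^2Kn+C_0'(\theta,M).$$
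Take $\theta=\epsilon^2/(8CK)$. By Markov's inequality, $\max_T\|Xt\|_M\le\bar Z+\epsilon\sqrt n/2$, except with probability $\exp(-\theta\epsilon^2n/8+C_0')$.

For general $b$, points with $b(t)<\max b-M\sqrt n$ cannot violate the claimed bound. Split the others into at most $1+2M/\epsilon$ slices on which $b$ varies by at most $\epsilon\sqrt n/2$. Apply the previous estimate to each slice. ∎

## D Proof of Theorems 3.1 and 4.1

Here $\mathtt g=\infty$. We first treat a fixed linear combination of the rows. For $\delta>0$ put
$$\sigma^2(u)=\sum_{|u_i|\le\delta}u_i^2+\kappa^2\sum_{|u_i|>\delta}u_i^2 .$$

**Lemma D.1.** *For every integer $K\ge1$ there is $\delta=\delta(K)>0$ with the following property. Let $\|u\|\le1$ and $x>0$. Let $T$ lie in the unit ball with $\log|T|\le Kx^2$, and let $b:T\to\mathbb R$. Then*
$$\log\mathbb E\,e^{x\max_T\{u^\top Xt+b(t)\}}\le x\,\mathbb E\max_T\{\sigma(u)G_0^\top t+b(t)\}+Cx^2,$$
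*where $C$ does not depend on $K$.*

*Proof.* In Appendix B take $N=K$ and $m_j=j+1$, so that $\theta=1$ and $\beta=N+2$. Put $s=x^2/(\beta N)$ and $\delta^{-2}=(2N+1)N\beta$.

Let $\max|H|$ have all exponential moments, and let the row $\xi$ be independent of $H$. We claim that
$$\Psi(H+v\,\xi^\top t)\le\Psi(H+v\,G_0^\top t)+v^2\qquad\text{for }|v|\le\delta x.\tag{D.1}$$
For arbitrary $v$, convexity of $e^{\Phi_0}$ and (2.1) give $\Psi(H+v\xi^\top t)\le\Psi(H+\kappa vG_0^\top t)$. Starting from $x\{u^\top Xt+b(t)\}$, replace the rows one at a time, with $v=xu_i$. The lemma then follows from (B.1) and Gaussian concentration.

To prove (D.1), put $e_j=1/(sm_j^2)$ for $1\le j\le N$, put $e_0=e_{N+1}=0$, and let $H'=H+\beta v^2\|t\|^2/2$.

*Step 1.* We show that
$$\Psi(H+v\xi^\top t;\lambda)\le\Psi(H';\lambda+v^2e).\tag{D.2}$$
Work under the Gibbs measure of the left side. Let $\bar{\mathcal F}_j$ be the filtration with $\xi$ left out, and let $\bar{\mathcal K}_j$ be the entropies of the corresponding marginal law. Put $\bar a_j=\mathbb E[t\mid\bar{\mathcal F}_j]$ and $\bar\xi_j=\mathbb E[\xi\mid\bar{\mathcal F}_j]$. Let $I_j$ be the expected relative entropy of the law of $\xi$ given $\bar{\mathcal F}_j$ with respect to its original law. For $j=-1$, set $\bar a_j$, $\bar\xi_j$ and $I_j$ to zero.

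The chain rule gives $\mathbb E\mathcal K_j=\mathbb E\bar{\mathcal K}_j+I_j-I_{j-1}$. Condition (1.1) and the variational formula for entropy give $I_j\ge\mathbb E\|\bar\xi_j\|^2/2$. Since $\lambda_j$ decreases, summation by parts yields
$$\sum_j\lambda_j(I_j-I_{j-1})\ge\frac12\sum_j\lambda_j\,\mathbb E\|\bar\xi_j-\bar\xi_{j-1}\|^2 .$$
Also $\mathbb E\,\xi^\top t=\sum_j\mathbb E(\bar\xi_j-\bar\xi_{j-1})^\top(\bar a_j-\bar a_{j-1})$. Therefore
$$v\,\mathbb E\,\xi^\top t-\sum_j\lambda_j(I_j-I_{j-1})\le\frac{v^2}2\sum_jm_j\,\mathbb E\|\bar a_j-\bar a_{j-1}\|^2=\frac{v^2}2\Bigl(\beta\,\mathbb E\|t\|^2-\sum_{j=0}^N\mathbb E\|\bar a_j\|^2\Bigr).$$

Given $\bar{\mathcal F}_{j-1}$, the density of $z_j$ with respect to $\mathcal N(0,sI_p)$ is a mixture over $\xi$. By Bayes' formula its log-gradient is $m_j\bar a_j$. The log-Sobolev inequality gives $\mathbb E\|\bar a_j\|^2\ge2e_j\mathbb E\bar{\mathcal K}_j$ for $1\le j\le N$. Insert these bounds in (c):
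$$\Psi(H+v\xi^\top t;\lambda)\le\mathbb E\Bigl[H'(t)+\sum_{j=1}^Nz_j^\top t-\sum_j(\lambda_j+v^2e_j)\bar{\mathcal K}_j\Bigr].$$
Applying (c) to the marginal law proves (D.2).

*Step 2.* For $0\le\tau\le v^2$ let
$$\chi(\tau)=\Psi\bigl(H'+\sqrt\tau\,G_0^\top t-\beta\tau\|t\|^2/2;\ \lambda+(v^2-\tau)e\bigr).$$
Then $\chi(0)$ is the right side of (D.2), and $\chi(v^2)=\Psi(H+vG_0^\top t;\lambda)$.

Put $\eta=v^2/s$, so that $\eta\le1/(2N+1)$. The current parameters $m_j'$ lie in $[m_j-\eta,m_j]$. Let $q_j=\mathbb E\|a_j\|^2$ under the current Gibbs measure, with $q_{-1}=0$. The heat equation, (B.2) and (B.5) give
$$2\chi'(\tau)=\sum_{j=0}^{N+1}m_j'(q_j-q_{j-1})-\beta q_{N+1}+2\sum_{j=1}^Ne_j\,\mathbb E\mathcal K_j .$$
By (B.3), $2e_j\mathbb E\mathcal K_j\ge(m_j'/m_j)^2q_{j-1}\ge q_{j-1}-2\eta$. Hence
$$2\chi'(\tau)\ge-\eta-\sum_{j=0}^Nq_j+\sum_{j=0}^{N-1}q_j-2N\eta\ge-2 .$$
So $\chi(0)\le\chi(v^2)+v^2$, and (D.1) follows. ∎

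We now prove the two theorems together. For Theorem 3.1, let $U$ be the unit ball of $\mathbb R^n$ and $\bar\kappa=\kappa$. For Theorem 4.1, let $U=\{u:\|u\|\le1,\|u\|_\infty\le\delta\}$, $\kappa=\kappa_*$ and $\bar\kappa=0$. The value of $\delta$ is fixed below.

Normalize $r(T)=1$, and put $\Gamma=\Gamma_{\bar\kappa}(T)$ and $W=\sqrt n+w(T)$. Then $W\le C\Gamma$. By (2.1), Theorem 2.1 and Gaussian concentration, every subset $T'$ of the unit ball satisfies
$$\sup_{T'}\|Xt\|\le C\bigl(\sqrt n+w(T')\bigr)\tag{D.3}$$
both in $L^2$ and with probability at least $1-e^{-n}$. The same holds for $\tilde G$. It is therefore enough to prove, for $\epsilon\le1/2$ and large $n$, that
$$\mathbb P\Bigl(\sup_{t\in T,\,u\in U}u^\top Xt>\Gamma+C\epsilon W\Bigr)\le e^{-cn}.\tag{D.4}$$
By monotone approximation we may replace $T$ by a finite subset, keeping $\Gamma$ and $W$ unchanged.

Let $\mathcal U$ be the set of points of the lattice $\epsilon(n+1)^{-1/2}\mathbb Z^{n+1}$ in the unit ball, and regard $\mathbb R^n$ as the subspace $v_0=0$. Then $\log|\mathcal U|\le Cn\log(C/\epsilon)$. Rounding toward zero preserves $U$ and moves a point by at most $\epsilon$. By (D.3), we may restrict $u$ to $U\cap\mathcal U$.

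*Step 1: a tree.* The majorizing measure theorem (Talagrand, 2021, Theorem 2.10.1) provides nested partitions $\mathcal A_k$ of $T$ with $|\mathcal A_k|\le2^{2^k}$ and
$$\sum_k2^{k/2}\operatorname{diam}A_k(t)\le Cw(T)\qquad\text{for all }t\in T,$$
where $A_k(t)$ is the cell containing $t$. Let $R=\lceil1/\epsilon\rceil$, and let $k_*$ be the least integer with $2^{k_*}\ge n\vee\log|\mathcal U|$.

For each $t$, one of the $R$ progressions of step $R$ starting in $[k_*,k_*+R)$ contributes at most $C\epsilon W$ to the sum. Split $T$ accordingly into $R$ parts and treat them separately. We thus have one progression $k_0<k_1<\cdots$ with
$$\sum_l2^{k_l/2}\operatorname{diam}A_{k_l}(t)\le C\epsilon W\qquad\text{for all }t.\tag{D.5}$$

Call the cells of $\mathcal A_{k_l}$ generation $l$. They are singletons for large $l$. Choose a point $t_A$ in every cell $A$. Put $\mu(A)=0$ for singletons, and recursively
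$$\mu(A)=\mathbb E\max_{A'}\bigl\{G_0^\top(t_{A'}-t_A)+\mu(A')\bigr\}\ge0,$$
where $A'$ runs over the children of $A$. Generation $0$ has at most $e^{K_0n}$ cells, for some $K_0=K_0(\epsilon)\ge1$. Fix $\delta=\delta(K)$ with an integer $K\ge2^R\vee(K_0/\epsilon^2)$.

*Step 2: the fine scales.* Let $A$ belong to generation $l$. Apply Lemma D.1, after rescaling by $\operatorname{diam}A$, with $x=2\cdot2^{k_l/2}$. By Markov's inequality, except with probability $\exp(-4\cdot2^{k_l})$,
$$\max_{A'}\bigl\{u^\top X(t_{A'}-t_A)+\sigma(u)\mu(A')\bigr\}\le\sigma(u)\mu(A)+C2^{k_l/2}\operatorname{diam}A .$$
Take a union bound over $u$, $A$ and $l$, sum along the path to $t$, and use (D.5). With probability at least $1-e^{-n}$,
$$u^\top Xt\le u^\top Xt_A+\sigma(u)\mu(A)+C\epsilon W\tag{D.6}$$
for all $u\in U\cap\mathcal U$, all $A$ of generation $0$ and all $t\in A$.

For $\tilde G$, Gaussian concentration gives the reverse one-step inequality, with $v\in\mathcal U$ in place of $u$ and $\|v\|$ in place of $\sigma(u)$. Follow the maximizing children. With probability at least $1-e^{-n}$, for every $v\in\mathcal U$ and every $A$ of generation $0$ there is $t\in A$ with
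$$v^\top\tilde Gt\ge v^\top\tilde Gt_A+\|v\|\mu(A)-C\epsilon W .$$
Together with (D.3), this shows first that $\mu(A)\le CW$. Then, by scaling and rounding, it extends to all $\|v\|\le\kappa_*$.

From now on $A$ runs over generation $0$. Put $\mathcal V=\{(\bar\kappa y_0,y_1,\dots,y_n):\|y\|\le1\}$. The exceptional event is negligible by (D.3), so for large $n$
$$\mathbb E\max_A\sup_{v\in\mathcal V}\bigl\{v^\top\tilde Gt_A+\|v\|\mu(A)\bigr\}\le\Gamma+C\epsilon W.\tag{D.7}$$

*Step 3: the coarse scale.* By (D.3), $\max_A\|Xt_A\|^2\le CK_0n$ with probability at least $1-e^{-n}$. Given $u$ and $A$, let
$$J=\{i:\ |\xi_i^\top t_A|>M\ \text{ or }\ |u_i|>\delta\},\qquad\alpha=\|u_{J^c}\|.$$
On the event above, $|J|\le CK_0n/M^2+\delta^{-2}$. Let $u_J$ denote $u$ with the coordinates outside $J$ set to zero, and let $X_{J^c}$ consist of the rows outside $J$. With $\sigma^2=\alpha^2+\sigma^2(u_J)=\sigma^2(u)$,
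$$u^\top Xt_A+\sigma(u)\mu(A)\le\alpha\|X_{J^c}t_A\|_M+u_J^\top Xt_A+\sigma\mu(A).\tag{D.8}$$

Let $c_1=c_1(\epsilon,K_0)$ come from Lemma C.2, and put $c_2=c_1\wedge\epsilon^2$. For $\eta\le1/2$ and large $n$, the number of possible triples $(J,u_J,\alpha)$ with $|J|\le\eta n$ is at most
$$\exp\bigl\{Cn\eta\log\bigl(C/(\epsilon\eta)\bigr)\bigr\}.$$
Choose $\eta$ so that this is at most $e^{c_2n/2}$. Then choose $M$ so that $|J|\le\eta n$ for large $n$.

Fix one triple. Apply Lemma C.2 conditionally on the rows in $J$. Except with probability $e^{-c_1n}$, the maximum over $A$ of the right side of (D.8) is at most $f(X^\top u_J)+\epsilon\sqrt n$, where
$$f(y)=\mathbb E\max_A\bigl\{\alpha\|G_{J^c}t_A\|+y^\top t_A+\sigma\mu(A)\bigr\}.$$
Now put $x=\epsilon\sqrt n$. Use Jensen's inequality, then Lemma D.1 conditionally on $G_{J^c}$, and then Gaussian concentration in $G_{J^c}$. This gives
$$\log\mathbb E\,e^{xf(X^\top u_J)}\le x\mathcal E+Cx^2,\qquad\mathcal E=\mathbb Ef\bigl(\sigma(u_J)G_0\bigr).$$
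Hence $f(X^\top u_J)\le\mathcal E+C\epsilon\sqrt n$, except with probability $e^{-\epsilon^2n}$.

It remains to bound $\mathcal E$. Let $\tau^2=\sum_{|u_i|>\delta}u_i^2$, which vanishes in the case of Theorem 4.1. The vector $\sigma(u_J)G_0$ has the same law as
$$\kappa\tau G_0+\sum_{i\in J,\ |u_i|\le\delta}u_iG_i ,$$
and the latter is independent of $G_{J^c}$. Also $\alpha\|G_{J^c}t_A\|=y^\top G_{J^c}t_A$ for some $y$ with $\|y\|=\alpha$. These coefficients together form a vector $v\in\mathcal V$ with $\|v\|=\sigma$. By (D.7), $\mathcal E\le\Gamma+C\epsilon W$.

A union bound over the triples, combined with (D.6) and (D.8), proves (D.4). ∎

## E Proof of Theorem 3.3

We use a tensorization argument as in Liu (2025). Since $\kappa'<\kappa_*$, there are a vector $\xi$ fulfilling (1.1) with $\mathtt g=\infty$, a finite maximum $f(x)=\max_j\{t_j^\top x+b_j\}$, and $\eta>0$ such that
$$\mathbb Ef(\xi)\ge\mathbb Ef(\kappa'G_0)+4\eta .$$
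Let $j(\xi)$ be a maximizing index. Put $\bar b=\mathbb Eb_{j(\xi)}$ and $a=\mathbb Ef(\kappa'G_0)-\bar b+\eta$.

Let each row of $X$ consist of $d$ independent copies of $\xi$, and take
$$T=\Bigl\{(t_{j_1},\dots,t_{j_d}):\ \sum_lb_{j_l}\ge d(\bar b-\eta)\Bigr\}.$$
The definition of $f$ gives $0\le\kappa'w(T)\le da$. Also $r(T)=O(\sqrt d)$. By Gordon's bound for $n+1$ rows,
$$\Gamma_{\kappa'}(T)\le\kappa'\bigl(w(T)+r(T)\sqrt{n+1}\bigr)\le da+O(\sqrt{nd}).$$

On the other hand, choose in each block the maximizing index for the first row. By the law of large numbers, with probability tending to one the resulting $t$ belongs to $T$ and satisfies
$$\|Xt\|\ge\xi_1^\top t\ge d\bigl(\mathbb Ef(\xi)-\bar b-\eta\bigr)\ge d(a+2\eta).$$
Letting $d\to\infty$ with $n$ fixed proves the theorem with $c=\eta/(a+\eta)$. ∎
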